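# Verifying Perfect Markovian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it takes to verify that a Markov network displays every conditional independence of a distribution. Becker, Geiger and Meek (2000) settled this question for trees and left it open for other graphs. For every graph, we characterize the sets of independence tests that suffice for normal distributions, and those that suffice when only Intersection is assumed. In the normal case a tree with $\ell$ leaves needs $\lceil \ell/2\rceil$ tests, and adding any one edge raises this number to at least $2^{(\ell-2)/3}$. Strictly positive binary distributions behave differently. On a tree with $r$ extra edges, tests that condition on at most $26r$ variables suffice, and this is optimal up to the constant. When the parameters are given, verification is coNP-complete for normal distributions, already on a tree with one extra edge. For binary distributions it is polynomial for each fixed $r$ and $\mathrm{coNP}^{\mathrm{PP}}$-complete in general.

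## 1 Introduction

A Markov network guarantees that variables separated in the graph are conditionally independent. It does not guarantee that connected variables are dependent, because the effects of different paths may cancel. When the second guarantee also holds, the graph is called *perfect* for the distribution, and the distribution is called faithful to the graph. Perfectness is assumed whenever dependences are read off a graph, and by many procedures that learn a graph from data. Its definition involves exponentially many statements, so it is natural to ask how many of them must really be checked.

Becker, Geiger and Meek (2000) proved that one test per edge is enough when the graph is a tree and the distribution is either normal or strictly positive and binary. They asked for the minimal computation that ensures perfectness of a general Markov network, and for the properties of the distribution on which that computation relies.

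In this paper we answer their question, measuring computation first by independence tests and then by running time. For normal distributions we find all sufficient sets of tests, for every graph. Their sufficiency rests on Intersection and Weak transitivity, and no other property of normal distributions saves a single test. We also find all sufficient sets when Intersection alone is assumed. For binary distributions we show that an imperfect network with $r$ independent cycles always reveals itself in a test with $O(r)$ conditioning variables. Finally, we classify the complexity of both decision problems. The two classes, which agree on trees, thus part as soon as one edge is added. Binary distributions are the easier class near trees, and their decision problem is complete for a higher complexity class on general graphs.

Perfectness has been approached in several other ways. It has axiomatic characterizations (Pearl, 1988; Sadeghi, 2017), whose conditions range over all conditioning sets. It holds for almost all normal parameters (Lněnička and Matúš, 2007; Amini, Aragam and Zhou, 2019). It is automatic for normal covariance trees (Malouche and Rajaratnam, 2009) and under total positivity (Fallat et al., 2017). Soh and Tatikonda (2014) test whether one given independence of a normal distribution comes from separation. Closest in method to our treatment of normal distributions is the work of Drton, Henckel, Hollering and Misra (2024), who use minors to study a directed model with one additional independence. To our knowledge, neither the necessary tests nor the complexity of verification has been determined before.

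## 2 Preliminaries

Let $G=(V,E)$ be an undirected graph whose $n$ vertices are random variables. Lowercase letters denote variables, capital letters denote sets, boldface denotes values, and juxtaposition denotes union. We write $X\perp_P Y\mid Z$ for conditional independence in $P$, and $X\perp_G Y\mid Z$ when every path from $X$ to $Y$ meets $Z$. Throughout, *normal* means nonsingular normal, and *binary* means a strictly positive distribution of binary variables.

Every distribution satisfies Symmetry and the first of the following properties.

- **Decomposition, Weak union and Contraction:**
$$X\perp_P YW\mid Z \iff X\perp_P Y\mid Z\ \wedge\ X\perp_P W\mid ZY \tag{1}$$
- **Intersection:**
$$X\perp_P Y\mid ZW\ \wedge\ X\perp_P W\mid ZY\ \Rightarrow\ X\perp_P YW\mid Z \tag{2}$$
- **Weak transitivity:**
$$a\perp_P b\mid Z\ \wedge\ a\perp_P b\mid Zc\ \Rightarrow\ a\perp_P c\mid Z\ \vee\ c\perp_P b\mid Z \tag{3}$$
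- **Decomposable transitivity:**
$$aB\perp_P Db\mid c\ \wedge\ a\perp_P b\mid BD\ \Rightarrow\ a\perp_P c\mid B\ \vee\ c\perp_P b\mid D \tag{4}$$

Intersection holds for all strictly positive densities, and Weak transitivity holds for normal distributions (Pearl, 1988).

A distribution $P$ is *Markovian* for $G$ if $X\perp_G Y\mid Z$ always implies $X\perp_P Y\mid Z$. If the converse also holds, $G$ is *perfect* for $P$. The *Markov network* of a strictly positive $P$ is the smallest graph for which $P$ is Markovian. A normal distribution is Markovian if and only if its inverse covariance matrix $K$ has $K_{uv}=0$ for all distinct nonadjacent $u,v$. A binary distribution is Markovian if and only if it is a product of positive *potentials* on the maximal cliques (Lauritzen, 1996).

**Theorem 1 (Becker, Geiger and Meek, 2000)** *Binary and normal distributions satisfy Decomposable transitivity. If the Markov network of such a distribution is a tree, then it is perfect.*

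A *test* is a triple $(a,b,S)$ in which $a$ and $b$ are distinct vertices joined by a path in $G-S$. Its *ends* $a,b$ are unordered, and its *order* is $|S|$. A distribution *fails* the test if $a\perp_P b\mid S$, and *passes* it otherwise. By Decomposition, $G$ is perfect for a Markovian $P$ if and only if $P$ passes every test. A set of tests is *sufficient* for a class of distributions if every Markovian member of the class that passes these tests passes all tests.

The size of a smallest sufficient set is also the number of independence queries needed by a deterministic adaptive procedure, even one that may ask about sets of variables. Indeed, each of our classes has a member for which $G$ is perfect (Fallat et al., 2017). Run the procedure on that member, and replace each query $(X,Y,Z)$ that is not a separation by one test $(a,b,Z)$ with $a\in X$ and $b\in Y$. Every Markovian distribution that passes these tests gives the procedure the same answers. So the tests must be sufficient.

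Our characterizations use the following notions.

- The **region** of $(a,b,S)$ is the union of those components of $G-Sab$ that contain both a neighbor of $a$ and a neighbor of $b$. Tests with the same ends and the same region are **equivalent**.
- The **cuts** of $(a,b,S)$ are the vertices other than $a,b$ that lie on every path from $a$ to $b$ in $G-S$. A test without cuts is **prime**.
- The cuts occur in the same order $c_1,\dots,c_{k-1}$ on all these paths. With $c_0=a$ and $c_k=b$, the **factors** of the test are the tests $(c_{i-1},c_i,S)$. They are prime, since a cut of a factor would be a further cut between $c_{i-1}$ and $c_i$.
- A test with ends $a,b$ and region $W$ is **maximal** if every neighbor of $a$ outside $Wb$ has a neighbor in $Wb$, and the same holds with $a$ and $b$ exchanged.

The *cycle rank* of $G$ is the least number of edges whose removal leaves a forest.

## 3 New properties of normal and binary distributions

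We first reduce every test to prime tests by a short deduction. We then show that for normal distributions no further reduction exists. Lastly, we prove the algebraic facts that allow conditioning variables to be dropped in the binary case.

**Theorem 2** *Let $P$ be Markovian for $G$ and satisfy Intersection. Then equivalent tests have the same outcome. If $P$ also satisfies Weak transitivity, then $P$ fails a test if and only if it fails one of the test's factors.*

**Proof:** Let $D$ be a component of $G-Sab$ outside the region $W$, say one with no neighbor of $b$. Then $D\perp_P b\mid Sa$. By Eq. 1 and Intersection,
$$a\perp_P b\mid S\iff aD\perp_P b\mid S\iff a\perp_P b\mid SD .$$
Moving all such components into $S$ shows that the test has the same outcome as $(a,b,V\setminus Wab)$.

If $c_1$ is the first cut, then $a\perp_P b\mid Sc_1$. By Weak transitivity in one direction and Eq. 1 in the other,
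$$a\perp_P b\mid S\iff a\perp_P c_1\mid S\ \vee\ c_1\perp_P b\mid S .$$
The cuts of $(c_1,b,S)$ are $c_2,\dots,c_{k-1}$, so induction completes the proof. $\square$

**Theorem 3** *For every prime test of $G$ there is a Markovian normal distribution that fails it and passes every prime test not equivalent to it.*

**Proof:** Let the test have ends $a,b$ and region $W$, and put $U=Wab$. Given the variables outside $U$, the inverse covariance matrix of $U$ is $K_{U,U}$. By Theorem 2 and Cramer's rule, the test is failed exactly when
$$f=\det K_{aW,\,bW}$$
vanishes. We regard $f$ as a polynomial in the diagonal entries and edge entries of $K$.

The monomials of $f$ are indexed by a path from $a$ to $b$ in $G[U]$, together with a partition of the remaining vertices into single vertices, edges and cycles. This is the usual path expansion (Jones and West, 2005). Different configurations give different monomials, and the two orientations of a cycle have the same sign, so nothing cancels.

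*Every $K_{ww}$ with $w\in W$, and every edge entry of $G[U]$, occurs in $f$.* For $K_{ww}$, use a path that avoids $w$, which exists because the test is prime. An edge at $a$ or $b$ lies on a path from $a$ to $b$, by the definition of the region. An edge $ww'$ inside $W$ occurs if some path avoids both $w$ and $w'$. If no path does, then $a$ and $b$ are nonadjacent, and Menger's theorem gives two internally disjoint paths. One contains $w$ and the other contains $w'$. Crossing between them gives a path through $ww'$.

*The polynomial $f$ is irreducible.* Give $K_{uv}$ the weight $e_u+e_v\in\mathbb Z^V$. Then $f$ is homogeneous of weight $e_a+e_b+2\sum_{w\in W}e_w$. If $f=gh$, then $g$ and $h$ are homogeneous. At each vertex of $U$, exactly one of them has positive weight. This holds at $a$ and $b$ because the total weight is one. It holds at $w\in W$ because the factor containing $K_{ww}$ has weight two there. Every edge entry occurs in $g$ or $h$, so adjacent vertices have positive weight in the same factor. As $G[U]$ is connected, the other factor is constant.

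Inequivalent prime tests have polynomials of different weights. Hence $f$ does not divide the product $F$ of the polynomials of all the inequivalent prime tests.

Choose a path from $a$ to $b$ in $G[U]$, and let $y$ be the entry of its first edge. Then $f=\alpha y+\beta$, where $\alpha$ and $\beta$ do not involve $y$. Let $K^0$ be the identity matrix with small nonzero entries added on the other edges of this path. It is positive definite, and $f=0$ and $\alpha\neq0$ there. Near $K^0$, the zeros of $f$ are therefore given by $y=-\beta/\alpha$, with the other variables free. If $F$ vanished at all these points, then $F$ would vanish identically under this substitution. By Gauss's lemma, $f$ would divide $F$. So some positive definite $K$ has $f=0$ and $F\ne0$. $\square$

For binary variables, $a\perp_P b\mid S$ says that the $2\times2$ table $P(a,b,\mathbf S)$ is singular for every $\mathbf S$. The determinant is a quadratic form, which is why the next theorem is useful. We write $\circ$ for the entrywise product.

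**Theorem 4** *(a) Let $p_0,p_1$ be nonproportional positive vectors in $\mathbb R^2$, and likewise $q_0,q_1$. A quadratic form that vanishes on the four vectors $p_i\circ q_j$ is zero.*

*(b) Let $B_1,\dots,B_9$ be invertible $2\times2$ matrices. For each $i$, let $D_i^0,D_i^1$ be nonproportional diagonal matrices with positive diagonals. Then there is an index $i$ with the following property. Every quadratic form on $2\times 2$ matrices that vanishes on all the products*
$$B_1D_1^{\epsilon_1}B_2D_2^{\epsilon_2}\cdots B_9D_9^{\epsilon_9},\qquad \epsilon\in\{0,1\}^9,$$
*still vanishes on them when $D_i^{\epsilon_i}$ is replaced by an arbitrary diagonal matrix.*

**Proof:** (a) Let the coordinate ratios of the two pairs be $x<x'$ and $y<y'$. Then $xy<x'y<x'y'$, so the form vanishes on three distinct lines.

(b) We follow the growth of a linear span, as is done for weighted automata (Schützenberger, 1961). The Kronecker squares $M\otimes M$ of $2\times2$ matrices span a space of dimension ten, and quadratic forms are the linear functions on this space. Let $L_i$ be the span of the Kronecker squares of the products $B_1D_1^{\epsilon_1}\cdots B_iD_i^{\epsilon_i}$, so that $\dim L_0=1$. With $L_i'=L_{i-1}(B_i\otimes B_i)$, we have
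$$L_i=L_i'(D_i^0\otimes D_i^0)+L_i'(D_i^1\otimes D_i^1).$$
Both summands have the dimension of $L_{i-1}$. If the dimension grows at all nine steps, it reaches ten and the form is zero.

Otherwise the two summands coincide for some $i$. Put $D_i^1(D_i^0)^{-1}=\mathrm{diag}(x,y)$. Then $L_i'$ is invariant under right multiplication by $\mathrm{diag}(x^2,xy,xy,y^2)$. The numbers $x^2,xy,y^2$ are distinct, so for every diagonal $D$ the matrix $D\otimes D$ is a polynomial in this one. Hence $L_i'(D\otimes D)\subseteq L_i'=L_i$. Multiplying by the remaining factors shows that the Kronecker squares of the modified products lie in $L_9$. $\square$

## 4 Sufficient sets of tests

We can now characterize the sufficient sets for normal distributions.

**Theorem 5** *For every graph $G$ and every set $\mathcal T$ of tests, the following are equivalent.*

1. *Every prime test is equivalent to a factor of a test in $\mathcal T$.*
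2. *$\mathcal T$ is sufficient for all distributions that satisfy Intersection and Weak transitivity.*
3. *$\mathcal T$ is sufficient for normal distributions.*

**Proof:** Assume (1). By Theorem 2, a distribution as in (2) that passes $\mathcal T$ passes all prime tests, and then all tests. Clearly (2) implies (3). If (1) is violated by some prime test, the distribution of Theorem 3 fails that test. It passes every factor of every test in $\mathcal T$, so it passes $\mathcal T$ by Theorem 2. $\square$

**Corollary 6** *The least number of tests sufficient for normal distributions is $\lceil \ell/2\rceil$ for a tree with $\ell$ leaves, and $\binom n2 2^{n-2}$ for the complete graph. It is at least $2^{(\ell-2)/3}$ for every graph that has a cycle and a spanning tree with $\ell$ leaves.*

**Proof:** In a tree, the classes of prime tests correspond to the edges, and the factors of a test correspond to the edges of its path. So we must cover the edges by paths. Every leaf must end a path, so $\lceil\ell/2\rceil$ paths are needed. Conversely, choose $\lceil\ell/2\rceil$ paths whose ends include all leaves and whose total length is largest. If an edge were uncovered, exchanging ends between two paths on its opposite sides would increase the length.

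In the complete graph all tests are prime, and no two are equivalent.

For the last claim, let $C$ be the cycle closed by one edge outside the spanning tree. It contains at most two leaves of the tree. Removing the edges of $C$ from the tree leaves a subtree rooted at each vertex of $C$. By averaging, $C$ has an edge $ab$ such that at least $(\ell-2)/3$ leaves off $C$ lie in subtrees rooted outside $\{a,b\}$. Let $W$ be the union of the subtrees rooted outside $\{a,b\}$, with any subset of those leaves removed. Then $(a,b,V\setminus Wab)$ is prime and has region $W$. A test has at most one factor with ends $a,b$, so each $W$ needs its own test. $\square$

Without Weak transitivity, maximal tests take the place of prime tests.

**Theorem 7** *A set of tests is sufficient for all distributions that satisfy Intersection if and only if it contains a test equivalent to each maximal test.*

**Proof:** Suppose $P$ fails a nonmaximal test with ends $a,b$ and region $W$. Say $a'\notin Wb$ is adjacent to $a$ but to no vertex of $Wb$. Put $S=V\setminus Waba'$. By Theorem 2, $a\perp_P b\mid S$. Also $a'\perp_P b\mid Sa$, so Eq. 1 gives $a'\perp_P b\mid S$. This failed test has the larger region $Wa$. Repeating the step leads to a failed maximal test, which proves sufficiency.

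Conversely, let $(a,b,S)$ be maximal, with region $W$. Form $\tilde G$ by replacing each vertex other than $a,b$ with two adjacent copies, and joining all copies of adjacent vertices. The test $(a,b,\tilde S)$ is prime in $\tilde G$. Take its distribution from Theorem 3, and regard each pair of copies as one variable. The result has a strictly positive density, is Markovian for $G$, and fails $(a,b,S)$.

Suppose it fails a test $(u,v,Z)$. Then it fails $(\tilde u,\tilde v,\tilde Z)$ for copies $\tilde u,\tilde v$ of the ends. By Theorem 2, this test has a factor with ends $a,b$ and region $\tilde W$. Take a path from $\tilde u$ to $\tilde v$ in $\tilde G-\tilde Z$, and say that $a$ precedes $b$ on it. If $u\neq a$, then $a$ is a cut. By maximality, the vertex preceding $a$ lies in $\tilde W$ or has a neighbor in $\tilde Wb$. From that vertex we can reach $b$ through $\tilde W$ and avoid $a$, a contradiction. Thus $u=a$, and similarly $v=b$. Every failed test is therefore equivalent to $(a,b,S)$. $\square$

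For example, a star with $\ell\ge2$ leaves needs $\binom \ell2 2^{\ell-2}$ tests under Intersection alone, and $\lceil\ell/2\rceil$ once Weak transitivity is added.

Binary distributions need not satisfy Weak transitivity. Nevertheless, they escape the exponential bound of Corollary 6.

**Theorem 8** *If $G$ has cycle rank $r$, then the tests of order at most $26r$ are sufficient for binary distributions.*

**Proof:** Let $P$ be binary and Markovian, and suppose it fails some test. Choose a failed test $(a,b,S)$ with $|S|$ smallest and, subject to that, with $a$ and $b$ closest in $G$. Suppose that $|S|>26r$.

*Step 1: Reductions.* No $s\in S$ is separated from $\{a,b\}$ by $S\setminus\{s\}$, since such an $s$ could be dropped. In particular, we may discard the other components of $G$ and assume that it is connected.

Every edge $uv$ that lies in no triangle has an invertible potential. Otherwise the potential is a function of $u$ times a function of $v$, and $P$ is Markovian for $G-uv$. That graph has at most $r$ internally disjoint paths from $u$ to $v$. By Menger's theorem, $P$ would then fail a test of order at most $r$.

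No single vertex $c$ separates $a$ from $b$ in $G$. Otherwise $c\notin S$. Let $B$ be the part of $S$ in the component of $a$ in $G-c$, and let $D=S\setminus B$. By Decomposable transitivity, $P$ fails $(a,c,B)$ or $(c,b,D)$, contrary to our choice. Nor is $ab$ a bridge, for then the table $P(a,b,\mathbf S)$ would be an invertible potential with rescaled rows and columns. Hence $a$ and $b$ lie on a common cycle, and $r\geq1$.

Delete vertices of degree one repeatedly, and call what remains the *core*. It contains $a$ and $b$. The vertices of $G$ are partitioned into trees $T_c$, one rooted at each core vertex $c$.

Fix a value $\mathbf S$. For $v\in T_c$, define $m_v\in\mathbb R^2$ to be the entrywise product of the vectors $\psi_{vw}m_w$ over the children $w$ of $v$, where $\psi_{vw}$ is the edge potential. An empty product is $(1,1)$. If $v\in S$, set to zero the entry that disagrees with $\mathbf S$. The vector $m_v$ sums out the subtree of $v$, so the table $P(a,b,\mathbf S)$ is a linear function of $m_v$, with coefficients determined outside that subtree. All the vectors $\psi_{vw}m_w$ are positive.

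No vertex of $S\cap T_c$ lies below another one, as it would be separated from $\{a,b\}$. Consequently, changing the value of one $s\in S\cap T_c$ changes the direction of $m_v$ at every $v$ on the path from $s$ to $c$. This is clear at $s$, and it is preserved by invertible potentials and by entrywise multiplication with a fixed positive vector.

*Step 2: Each $T_c$ contains at most one vertex of $S$.* Suppose it contains $s$ and $s'$, and let $v$ be their lowest common ancestor. Fix the values of the rest of $S$. As $s$ and $s'$ vary, $m_v$ runs through four vectors $p_i\circ q_j$ as in Theorem 4(a). The determinant of the table is a quadratic form in $m_v$ that vanishes on all four, so it is zero. The table therefore stays singular when we sum over $s$. Thus $s$ can be dropped from $S$, a contradiction.

Call a core vertex $c$ *marked* if $T_c$ meets $S$. Call it a *junction* if it is $a$ or $b$ or has degree at least three in the core. The sum of $\deg(c)-2$ over the core is at most $2r-2$, so there are at most $2r$ junctions. They divide the core into at most $3r-1$ paths, possibly closed, which we call *segments*.

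*Step 3: Each segment has at most eight marked interior vertices.* Suppose its interior $c_1,\dots,c_k$ has at least nine. Then none of its edges lies in a triangle. The table is a linear function of
$$M=D_1A_1D_2\cdots A_{k-1}D_k,$$
where $A_i$ is the invertible potential of $c_ic_{i+1}$ and $D_i=\mathrm{diag}(m_{c_i})$. If $c_i$ is unmarked, $D_i$ is fixed and has positive diagonal. If $c_i$ is marked, $D_i$ takes two nonproportional values, according to the value of the vertex $s_i\in S\cap T_{c_i}$. Dropping $s_i$ from $S$ replaces $D_i$ by the sum of these two values.

Suppose first that no $c_i$ belongs to $S$. Then all the diagonals are positive. Apply Theorem 4(b) to the initial part of $M$ that ends at the ninth marked vertex. For each value of the rest of $S$, the determinant of the table is a quadratic form in this initial part. The theorem supplies one index that serves all these forms. The corresponding vertex can be dropped from $S$, a contradiction.

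Now let $c_i$ and $c_j$ be the first and last interior vertices that belong to $S$. No vertex strictly between them is marked, by Step 1. So, reversing the segment if necessary, there are marked vertices $c_g,c_h$ with $g<h<i$. Fix all values except those of $s_g$ and $s_h$. Since $D_i$ has just one nonzero entry, $M$ is a fixed linear function of the vector
$$m_{c_g}\circ\,(A_gD_{g+1}\cdots D_{i-1}A_{i-1}e),$$
where $e$ is a coordinate vector. The first factor is positive and changes direction with $s_g$. The second is positive and changes direction with $s_h$. As in Step 2, Theorem 4(a) lets us drop $s_g$, a contradiction.

Steps 2 and 3 give $|S|\le 2r+8(3r-1)<26r$, contrary to our supposition. $\square$

So $n^{O(r)}$ tests suffice. The next theorem shows that both the order and the exponent must grow linearly in $r$.

**Theorem 9** *For all $r,m\geq1$ there is a graph with cycle rank $r$, treewidth two and $2+r(m+1)$ vertices on which every sufficient set for binary distributions contains $m^r$ tests of order $r$.*

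**Proof:** Take an edge $ab$ and vertices $c_1,\dots,c_r$ adjacent to both its ends. Attach leaves $s_{i1},\dots,s_{im}$ to each $c_i$. Let $S$ consist of one leaf at each $c_i$. We construct a distribution that fails $(a,b,S)$ and no other test. With values $\pm1$ and all $\theta_{ij}>0$, let
$$P\propto\exp\Big(h_aa+h_bb-Jab+\sum_i c_i\big(a+b+\sum_j\theta_{ij}s_{ij}\big)\Big).$$

Given the values of a set $Z$, the log odds ratio of $a$ and $b$ is
$$-4J+\sum_{i:\,c_i\notin Z}w\Big(\sum_{j:\,s_{ij}\in Z}\theta_{ij}s_{ij}\Big),\qquad w(x)=\log\Big(1+\frac{\sinh^2 2}{\cosh^2x}\Big).$$
The function $w$ is positive and strictly decreasing in $|x|$. So if some $c_i\notin Z$ has at least two leaves in $Z$, the log odds ratio is not constant and the test is passed. Choose the $\theta_{ij}$ so that $w(0)$ and all the $w(\theta_{ij})$ are linearly independent over the rationals, and put $4J=\sum_{s_{ij}\in S}w(\theta_{ij})$. Then $(a,b,Z)$ is failed exactly when $Z=S$, whatever $h_a$ and $h_b$ are.

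Consider a test $(u,v,Z)$ with other ends. Given the value of $a$, or of $b$, the Markov network of the remaining variables is a tree. If $Z$ contains $a$ or $b$, the test is therefore passed, by Theorem 1. Otherwise, say $a\notin\{u,v\}$. A path through $a$ can be rerouted through $b$, so the test is passed given $a=1$. By continuity it is passed for large $h_a$. Thus one of its determinants is a nonzero analytic function of $(h_a,h_b)$. We choose $(h_a,h_b)$ outside the zero sets of these finitely many functions. $\square$

## 5 The complexity of perfectness

We now suppose that $G$ and the parameters of $P$ are given, and ask whether $G$ is perfect for $P$. A normal distribution is given by a rational matrix $K$. A binary distribution is given by a list of positive rational potentials, each a table on a complete subset of $G$.

**Theorem 10** *For normal distributions, deciding perfectness is coNP-complete, even when $G$ is a tree with one extra edge.*

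**Proof:** A failed test is verified by computing one determinant, so the problem is in coNP.

For hardness, take an instance of Subset Sum (Karp, 1972) with positive integers $w_1,\dots,w_m$ and positive target $t$. Let $G$ be a triangle $abc$ with leaves $s_1,\dots,s_m$ attached to $c$. Put
$$K_{cs_i}=K_{s_is_i}=w_i,\qquad K_{cc}=1+\sum_iw_i,$$
$$K_{aa}=K_{bb}=2,\qquad K_{ac}=K_{bc}=1,\qquad K_{ab}=\frac1{1+t}.$$
Eliminating the leaves and then $c$ leaves a $2\times2$ matrix with diagonal entries $1$ and off-diagonal entry $K_{ab}-1$. So $K$ is positive definite.

By Theorem 2 it is enough to examine the prime tests. Those with empty region are passed because all edge entries are nonzero. Those with region $\{a\}$ or $\{b\}$ are passed because $2-K_{ab}\neq0$. The remaining ones are the tests $(a,b,S)$ with $S$ a set of leaves. Eliminating the leaves outside $S$ shows that such a test is failed exactly when
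$$K_{ab}\Big(1+\sum_{s_i\in S}w_i\Big)=K_{ac}K_{bc},$$
that is, when $\sum_{s_i\in S}w_i=t$. $\square$

The class $\mathrm{NP}^{\mathrm{PP}}$ is nondeterministic polynomial time with a counting oracle. It is the class for which MAP inference is complete (Park and Darwiche, 2004).

**Theorem 11** *For binary distributions, perfectness can be decided in polynomial time on graphs of any fixed cycle rank. On general graphs the problem is $\mathrm{coNP}^{\mathrm{PP}}$-complete, even when each potential involves at most six variables.*

**Proof:** For cycle rank $r$, Theorem 8 leaves $n^{O(r)}$ marginal tables to compute. Each is obtained by enumerating the values of at most $r$ further vertices that meet all cycles, and summing over the remaining forest.

In general, guess a test and clear denominators. The sum over $\mathbf S$ of the squared determinants of the unnormalized tables is a difference of two #P functions. A counting oracle decides whether it is zero. So imperfectness is in $\mathrm{NP}^{\mathrm{PP}}$.

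For hardness, let $\varphi(x,y)$ be a 3-CNF formula with $q$ variables in $y$, and let $F(x)$ be the number of $y$ that satisfy it. Deciding whether $F(x)=N$ for some $x$, where $1\le N\le 2^q$, is $\mathrm{NP}^{\mathrm{PP}}$-complete. This follows from the version that asks for a majority of the $y$ (Torán, 1991; Littman, Goldsmith and Mundhenk, 1998), by guessing the number of falsifying assignments as part of $x$ and adding it to the count. By adjoining a negated copy of each $x_i$, we may assume that $x$ has $2k$ variables, $k\geq1$, and that $F(x)=0$ unless exactly $k$ of them are true.

All variables take values $\pm1$, and $S=+$ means that every variable in $S$ equals $+1$. We mix a distribution $R$ that encodes $F$ with a much heavier distribution $Q$ that excludes unintended independences.

*Step 1: The distribution $R$.* Let $g_1,\dots,g_m$ be functions of existing variables, with values in $[-1,1]$. A *chain* for them consists of new variables $d_1,\dots,d_m$, where $d_j$ has mean $d_{j-1}g_j/2$ given all earlier variables, and $d_0=1$. Given the existing variables, $d_m$ has mean $2^{-m}\prod_j g_j$.

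Let $x$, $y$ and $u_1,\dots,u_{2k}$ be independent and uniform. Let $u_0$ be the last variable of a chain, of length $m$ say, for the indicators of the clauses of $\varphi$ and the functions $\kappa(x_i,u_i)$, where
$$\kappa(1,u)=u/2,\qquad \kappa(-1,u)=(1-u)/2 .$$
Setting $u_i=1$ turns $\kappa(x_i,u_i)$ into half the indicator of $x_i=1$. Averaging over $u_i$ turns it into half the indicator of $x_i=-1$. Put $U=\{u_0,\dots,u_{2k}\}$ and $\gamma=2^{-m-4k-q}$. For $S\subseteq U$ we obtain
$$R(S=+)=\begin{cases}2^{-|S|}\big(1+\gamma F(x^S)\big)&\text{if }u_0\in S,\\ 2^{-|S|}&\text{otherwise,}\end{cases}\tag{5}$$
where $x^S_i=1$ exactly when $u_i\in S$. In particular, $R(U=+)=2^{-2k-1}$.

Let $e$ be the last variable of a second chain, for the $2k+1$ functions $(1+u_i)/2$. Finally, let $c$ have mean $\mu+\eta e$ given all earlier variables. Here $\mu=1-2\eta$, and $\eta$ is a small number fixed in Step 2. With $\alpha=\eta\,4^{-2k-1}$, for $S\subseteq U$ we have
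$$R(\mathbf S)\,\big(E_R[c\mid\mathbf S]-\mu\big)=\begin{cases}\alpha&\text{if }\mathbf S=+,\\0&\text{otherwise.}\end{cases}\tag{6}$$

Let $\nu$ be the number of variables of $R$, and let $H$ be the set of those outside $Uc$. Flipping a variable of $HU$ changes each conditional probability table by a factor of at most $3$. So its odds under $R$ are at most $3^\nu$, given any values of other variables. Likewise, the probability of $c=-1$ is at least $\eta/2$, given any values of other variables.

*Step 2: The distribution $Q$.* Let $I$ be the distribution on $HU$ proportional to $2^A(2\cdot6^\nu)^B$, where $A$ counts the pairs of equal variables and $B$ counts the variables equal to $+1$. Given any values of any other variables:

- each variable has odds at least $2\cdot3^\nu$ of being $+1$;
- each pair has odds ratio at least $4$.

For the second claim, the pair's own potential contributes the factor $4$. The product of the other potentials is log-supermodular, and summing out variables preserves this property (Karlin and Rinott, 1980). So they contribute a factor of at least $1$.

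Put $\eta=(\min I)/100$. To sample from $Q$, draw $HU$ from $I$, draw $c$ independently with mean $\mu$, and negate all of $H$ if $c=-1$. Under $Q$, the variable $c$ is independent of $U$.

Let $\bar{\mathbf S}$ denote $\mathbf S$ with its $H$-coordinates negated. If $S\subseteq HU$ meets $H$ and $\mathbf S=+$, then
$$Q(c=-1\mid \mathbf S)\le\frac{\eta\, I(\bar{\mathbf S})}{(1-\eta)\,I(\mathbf S)}<\eta/4 .\tag{7}$$

*Step 3: The distribution $P$.* Put $\varepsilon=(\min Q)/20$. A new variable $z$ equals $+1$ with probability $1-\varepsilon$. Draw $HUc$ from $Q$ if $z=1$, and from $R$ otherwise.

Let $\pi_j$ be the probability under $I$ that $j$ specified variables equal $+1$. Define
$$p=(1-\varepsilon)\pi_{k+1}+\varepsilon\,2^{-k-1}(1+\gamma N),\qquad t=\mu+\varepsilon\alpha/p .$$
Then $\mu<t<1-\eta$. Add two variables $a,b$ that depend on the others only through $c$, with
$$P(a,b\mid c)=\frac14\Big(1+\frac{(a+b)c}{4}+\frac{ab\,\big((\mu+t)c-\mu t\big)}{16}\Big).\tag{8}$$
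These probabilities are positive and within a factor of $6$ of one another.

Let $G$ consist of a clique on $C=HUcz$ and the triangle $abc$. Each potential of $Q$ or $R$ becomes a potential of $P$ when we add the argument $z$ and set it to $1$ for the other value of $z$. No potential then has more than six variables. Since $I$ depends only on the number of variables equal to $+1$, all constants are computable in polynomial time.

*Step 4: Tests with both ends in $C$ are passed.* Unless stated otherwise, we evaluate a test at $\mathbf S=+$. We use two approximations.

First, $\varepsilon R\le(1-\varepsilon)Q/10$ pointwise. So the $Q$-part of a probability determines it up to a factor in $[1,1.1]$, unless $z=-1$ is prescribed. Second, by the choice of $\eta$, the part with $c=1$ determines a probability under $Q$ up to a factor in $[1,1.1]$, unless $c=-1$ is prescribed. Both statements remain true when values of $a$ and $b$ are prescribed. When $c$ is an end of the test, $a$ and $b$ may be deleted from $S$, because they contribute a function of $c$ alone.

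1. *Both ends lie in $HU$.* The odds ratio is at least $4/1.1^4>1$.
2. *The ends are $c$ and $v\in H$.* Under $Q$, the odds ratio is the product of the odds of $v$ under $I$ given $\mathbf S$ and given $\bar{\mathbf S}$. It is at least $4$, so under $P$ it exceeds $1$.
3. *The ends are $c$ and $v\in U$.* If $S$ meets $H$, the odds ratio under $Q$ is the quotient of the same two odds. Changing one coordinate at a time shows that it is at least $4$, and we conclude as before. If $S$ misses $H$, take $z=-1$ in case $z\in S$. By Eq. 6, the mean of $c$ is $\mu$ when $v=-1$, and larger when $v=1$.
4. *The ends are $z$ and $v\in HU$.* The odds of $v$ are at most $3^\nu$ under $R$, and at least $2\cdot 3^\nu/1.1$ under $Q$.
5. *The ends are $z$ and $c$.* If $S$ meets $H$, the probability of $c=-1$ is below $\eta/4$ under $Q$ and at least $\eta/2$ under $R$. Otherwise the mean of $c$ is $\mu$ under $Q$, and larger under $R$.

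*Step 5: Tests with exactly one end in $C$ are passed.* By symmetry, let the test be $(a,v,S)$ with $v\in C$, and put $B=S\cap\{b\}$. By Eq. 8, the mean of $a$ given $c$ and $B$ has the sign of $c$. So $a\perp_P c\mid B$ is false, which settles the case $v=c$. If $v\neq c$, then $c\notin S$. By Decomposable transitivity, failure of the test would imply $a\perp_P c\mid B$ or $c\perp_P v\mid S\setminus B$. The second alternative is excluded by Step 4.

*Step 6: The tests $(a,b,S)$.* By Eq. 8,
$$\mathrm{Cov}(a,b\mid\mathbf S)=-\tfrac1{16}\big(E[c\mid\mathbf S]-\mu\big)\big(E[c\mid\mathbf S]-t\big).$$
So the test is failed exactly when $E[c\mid\mathbf S]\in\{\mu,t\}$ for every $\mathbf S$.

This is false if $c\in S$. If $c\notin S$ and $S$ meets $H$, then Eq. 7 and the first approximation give $E[c\mid S=+]>1-\eta>t$. If $S=S'z$ with $S'\subseteq U$, then at $z=-1$ and $S'=+$ the mean is $\mu+\alpha/R(S'=+)$. This exceeds $t$ because $p>\varepsilon$.

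There remains $S\subseteq U$. By Eq. 6, the mean of $c$ is $\mu$ unless $\mathbf S=+$, where it is $\mu+\varepsilon\alpha/P(S=+)$. The test is therefore failed exactly when $P(S=+)=p$, that is, when
$$(1-\varepsilon)\pi_{|S|}+\varepsilon R(S=+)=(1-\varepsilon)\pi_{k+1}+\varepsilon\,2^{-k-1}(1+\gamma N).$$
The second term on each side lies in $[0,\varepsilon]$, while the $\pi_j$ differ from one another by at least $\min I\ge 20\varepsilon$. So equality forces $|S|=k+1$. By Eq. 5, it then holds exactly when $u_0\in S$ and $F(x^S)=N$. Thus $G$ is imperfect for $P$ if and only if $F(x)=N$ for some $x$. $\square$

## 6 Discussion

Theorems 5 and 7 say exactly which tests are needed under the two sets of properties. Normal distributions obey infinitely many further laws of conditional independence (Sullivant, 2009), yet none of these helps to verify perfectness. The savings for binary distributions have another source. A binary independence must hold for every value of the conditioning set, and a nonzero quadratic form cannot meet so many demands unless one conditioning variable is redundant. This matters statistically, because the size of the table needed for a test is exponential in its order.

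We have assumed only that $P$ is Markovian for $G$. Knowing that $G$ is the Markov network of $P$ supplies the outcomes of the tests with empty region. This does not affect the exponential bound of Corollary 6 for graphs with a cycle, or Theorems 9–11, since all the distributions used there have Markov network $G$. The graph of Theorem 10 is chordal, so it has the same independences as a directed acyclic graph. Deciding faithfulness of a normal Bayesian network is therefore coNP-hard as well.

For binary distributions our bounds on tests are tight in terms of the cycle rank, up to a constant in the order and in the exponent. They do not characterize the sufficient sets of each individual graph. Such a characterization remains open, as does the best constant in Theorem 8.

## References

Amini, A., Aragam, B., & Zhou, Q. (2019). On perfectness in Gaussian graphical models. arXiv:1909.01978.

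Becker, A., Geiger, D., & Meek, C. (2000). Perfect tree-like Markovian distributions. In *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3834.

Drton, M., Henckel, L., Hollering, B., & Misra, P. (2024). Faithlessness in Gaussian graphical models. arXiv:2404.05306.

Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N., & Zwiernik, P. (2017). Total positivity in Markov structures. *Annals of Statistics, 45*, 1152–1184.

Jones, B., & West, M. (2005). Covariance decomposition in undirected Gaussian graphical models. *Biometrika, 92*, 779–786.

Karlin, S., & Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis, 10*, 467–498.

Karp, R. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum.

Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.

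Littman, M., Goldsmith, J., & Mundhenk, M. (1998). The computational complexity of probabilistic planning. *Journal of Artificial Intelligence Research, 9*, 1–36.

Lněnička, R., & Matúš, F. (2007). On Gaussian conditional independence structures. *Kybernetika, 43*, 327–342.

Malouche, D., & Rajaratnam, B. (2009). Gaussian covariance faithful Markov trees. arXiv:0912.2407.

Park, J., & Darwiche, A. (2004). Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research, 21*, 101–133.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Sadeghi, K. (2017). Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research, 18*, 1–29.

Schützenberger, M. (1961). On the definition of a family of automata. *Information and Control, 4*, 245–270.

Soh, D., & Tatikonda, S. (2014). Testing unfaithful Gaussian graphical models. In *Advances in Neural Information Processing Systems 27*.

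Sullivant, S. (2009). Gaussian conditional independence relations have no finite complete characterization. *Journal of Pure and Applied Algebra, 213*, 1502–1506.

Torán, J. (1991). Complexity classes defined by counting quantifiers. *Journal of the ACM, 38*, 753–774.
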